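# Sharp Thresholds for Consistency in Ranking With Arbitrarily Correlated Predictors

Claude

*Autonomous unpublished manuscript*

Sure independent ranking and screening is known to place all active predictors above all inactive ones when their utilities are separated by a fixed gap and log p = o(n). In this article, we determine when it succeeds and when it fails, under any dependence among the predictors. Up to an explicit remainder, the observed ranking margin lies between two values of a deterministic Gaussian functional, taken at sample sizes (1 − ε)n and (1 + ε)n. This gives a sharp threshold sample size and replaces the usual factor √(log p) by the Gaussian width of the design. We also find the minimax order of the gap needed for ranking, as a function of the sample size, the dimension, the width, and the tails of the predictors. A clipped version of the statistic attains this order without knowing the correlations, and its leading constant cannot be improved in general.

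KEY WORDS: Feature ranking; Gaussian width; Lindeberg method; Minimax separation; Phase transition.

## 1. INTRODUCTION

Studies in genomics, imaging, and finance often record far more predictors than observations, and many of these predictors are strongly correlated. Following Fan and Lv (2008), it is common to order them first by a marginal utility. Zhu, Li, Li, and Zhu (2011) introduced a model-free procedure of this kind, sure independent ranking and screening (SIRS). Their main result, Theorem 2 of that article, is *consistency in ranking* (CIR). If the predictors have exponential moments, the active and inactive utilities are separated by a fixed gap, and $\log p=o(n)$, then all active predictors precede all inactive ones with probability tending to one.

Later work proposed other utilities (Li, Peng, Zhang, and Zhu 2012; Li, Zhong, and Zhu 2012) and allowed the gap to shrink. Liu, Ke, Liu, and Li (2022) proved CIR for projection correlation with a gap of order $n^{-\alpha}$ when $\log p=o(n^{1-2\alpha})$. Cheng, Li, and Ke (2026) obtained the same range, up to logarithms, for a copula divergence. Neither result needs moment conditions. Both give sufficient conditions through a union bound, so they require a gap larger than $\sqrt{\log p/n}$ whatever the correlation.

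Converse results are available in more special settings. Neykov, Lin, and Liu (2016) found the optimal order of the sample size for single-index models with independent normal predictors. Exact boundaries are known for sequence models whose errors are independent or have maxima that behave as under independence (Butucea, Ndaoud, Stepanova, and Tsybakov 2018; Gao and Stoev 2020).

Two other lines of work take general correlation into account. Gaussian approximation of maxima (Chernozhukov, Chetverikov, and Kato 2014) has been applied to spurious correlations by Fan, Shao, and Zhou (2018). Bartl and Mendelson (2025) estimate many means at the Gaussian-width rate, up to a constant, assuming a norm equivalence and approximately known $L_2$ distances.

In this article, we strengthen the CIR theorem in three ways. First, we prove a two-sided bound for the SIRS ranking margin, which yields a sharp threshold sample size. It allows any dependence and nonzero inactive utilities, and holds for all $\log p\le n$. Second, we show that a gap of order $w/\sqrt n+(\log p/n)\log(en/\log p)$ suffices, where the width $w$ is at most $2\sqrt{2\log p}$ and may be far smaller. With clipping, exponential moments can be replaced by polynomial ones, at the cost of a larger second term. Third, we identify the minimax gap over all ranking procedures.

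The main tool is Lindeberg's replacement method for a soft maximum (Chatterjee 2005; Chernozhukov et al. 2014). Its usual additive form leaves a remainder of order $(\log p/n)^{2/3}$, which is too large here. We bound the error of each replacement by a small multiple of its nonnegative second-order term, an idea related to self-concordance (Bach 2010). The error is then absorbed by a slight change in the sample size.

Section 2 presents the procedure and its properties, and Section 3 treats optimality. Proofs are collected in the Appendix.

## 2. RANKING UNDER ARBITRARY DEPENDENCE

### 2.1 The Framework

Let $(\mathbf x_i,Y_i)$, $i\le n$, be independent copies of $(\mathbf x,Y)$, where $\mathbf x=(X_1,\ldots,X_p)^{\rm T}$ and $1\le\log p\le n$. The response is real and may be continuous or discrete; multivariate responses are not treated. As in the proofs of Zhu et al. (2011), the predictors are standardized in the population: $EX_k=0$ and $EX_k^2=1$. Their correlation matrix $\boldsymbol\Sigma$ is unknown and may be singular.

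The active set $\mathcal A$ is the smallest set such that $Y$ depends on $\mathbf x$ only through $\mathbf x_{\mathcal A}$, and $\mathcal I$ is its complement. Both are assumed nonempty. The results of this section in fact hold for any split into two nonempty sets.

Write $F(y)=P(Y<y)$, and let $\mathbb H$ be the $L_2$ space of the law of $Y$, with norm $\|\cdot\|$. The SIRS utility and its gap are defined by
$$\Omega_k(y)=E\{X_k\mathbf 1(Y<y)\},\qquad \omega_k=\|\Omega_k\|^2,\qquad \Delta=\min_{k\in\mathcal A}\omega_k^{1/2}-\max_{k\in\mathcal I}\omega_k^{1/2}.$$
Zhu et al. (2011) use a correlation condition (C1) and a linearity condition (C2) to show that $\delta=\min_{\mathcal A}\omega_k-\max_{\mathcal I}\omega_k$ is positive. Since $\omega_k\le1/4$, this implies $\Delta\ge\delta$. We use neither condition.

For $\mathbf g\sim N(\mathbf 0,\boldsymbol\Sigma)$, define the Gaussian widths
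$$w_S=E\max_{k\in S}g_k\le\sqrt{2\log|S|},\qquad w=w_{\mathcal A}+w_{\mathcal I}.$$
For example, a common correlation $r\ge0$ gives $w_S\le\sqrt{2(1-r)\log|S|}$.

### 2.2 The Screening Procedure

Let $X^\tau=\max\{-\tau,\min(X,\tau)\}$, and let $F_n$ be the empirical version of $F$. We rank the predictors by
$$\widehat\omega_k=\frac1n\sum_{j=1}^n\widehat\Omega_k(Y_j)^2,\qquad \widehat\Omega_k(y)=\frac1n\sum_{i=1}^nX_{ik}^\tau\{\mathbf 1(Y_i<y)-c_n(y)\}.\tag{2.1}$$
Two centerings are allowed: $c_n=F_n$ and $c_n\equiv1/2$. The first, with $\tau=\infty$, is SIRS applied to sample-centered predictors. The second has the better worst-case constant. Once the responses are sorted, either takes $O(np)$ operations.

Define $\widehat\Delta$ as $\Delta$ with $\widehat\omega_k$ in place of $\omega_k$. The ranking is correct exactly when $\widehat\Delta>0$.

Let $c=F$ or $c\equiv1/2$ according to the centering, and put $\psi_y=\mathbf 1(y<\cdot)-c(\cdot)\in\mathbb H$. Then $\Omega_k=E(X_k\psi_Y)$. The number $\kappa=\sup_y\|\psi_y\|$ is at most one, and equals $1/2$ for the second centering. Let $(G_1,\ldots,G_p)$ be the centered Gaussian element of $\mathbb H^p$ with the covariance of $(X_k\psi_Y)_{k\le p}$. The *Gaussian margin* at sample size $\nu>0$ is
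$$M(\nu)=E\min_{k\in\mathcal A}\|\Omega_k+\nu^{-1/2}G_k\|-E\max_{k\in\mathcal I}\|\Omega_k+\nu^{-1/2}G_k\|.\tag{2.2}$$

### 2.3 Theoretical Properties

We impose one of the following conditions, with a constant $B\ge3$.

(M1) $\max_kE\exp(|X_k|/B)\le2$.

(M2) $\max_kE|X_k|^q\le B$ for some $q\ge2$.

Condition (M1) is the moment condition (C3) of Zhu et al. (2011), in two-sided and uniform form. Condition (M2) permits heavy tails. Both concern only the marginal distributions of the predictors.

For $0<s\le1$, set
$$a(s)=\begin{cases}\log(e/s)&\text{under (M1)},\\ s^{-1/q}&\text{under (M2)},\end{cases}\qquad \rho(s)=s\,a(s),\qquad \rho_n=\rho(\log p/n).$$
Unless stated otherwise, $\tau=\infty$ under (M1) and $\tau=Ba(\log p/n)$ under (M2). The letter $C$ denotes constants depending only on $B$ and $q$, and $C_\varepsilon$ may also depend on $\varepsilon$. In limit statements, $B$ and $q$ are fixed while the distribution may change with $n$.

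**Theorem 1 (The ranking margin).** Let $0<\varepsilon\le1/2$. Let $1\le t\le n$ under (M1), or $1\le t\le\log p$ under (M2), and put $R=C\varepsilon^{-1}(\sqrt{t/n}+\rho_n)$. With probability at least $1-10e^{-t}$,
$$M\{(1-\varepsilon)n\}-R\ \le\ \widehat\Delta\ \le\ M\{(1+\varepsilon)n\}+R\tag{2.3}$$
and
$$\max_k|\widehat\omega_k^{1/2}-\omega_k^{1/2}|\le\frac{E\max_k\|G_k\|}{\sqrt{(1-\varepsilon)n}}+R.\tag{2.4}$$

The lower half of (2.3) gives a sufficient condition in terms of the correlations alone.

**Corollary 1 (Consistency in ranking).** In the setting of Theorem 1, $P(\widehat\Delta>0)\ge1-10e^{-t}$ whenever
$$\Delta>(\kappa+\varepsilon)\frac{w}{\sqrt n}+C_\varepsilon\Big(\sqrt{t/n}+\rho_n\Big).\tag{2.5}$$

If (M1) holds, $\delta$ is fixed, and $\log p=o(n)$, then $t$ may be taken to be a small multiple of $n\delta^2$. This recovers the CIR property of Zhu et al. (2011), including its exponential error rate. The gain can be polynomial. If $\log p=\sqrt n$ and $w=O(\log n)$, then (2.5) under (M1) asks for a gap of order $n^{-1/2}\log n$, while a union bound asks for $n^{-1/4}$.

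The two halves of (2.3) together locate the sample size at which ranking starts to work. The function $M$ is continuous and tends to $\Delta$ as $\nu\to\infty$. It is negative near zero if $E\max_{\mathcal I}\|G_k\|>1$, so in that case it has a zero whenever $\Delta>0$.

**Theorem 2 (Sharp threshold).** Assume (M1) or (M2). Let $M(n_*)=0$, and put
$$\gamma=E\max_{k\in\mathcal I}\|\Omega_k+n_*^{-1/2}G_k\|-\max_{k\in\mathcal I}\|\Omega_k\|.$$
If $\gamma/(n_*^{-1/2}+\rho_n)\to\infty$, then
$$P(\widehat\Delta>0)\to\begin{cases}1&\text{if }\liminf n/n_*>1,\\0&\text{if }\limsup n/n_*<1.\end{cases}$$

Here $\gamma$ is the amount by which noise raises the largest inactive score. The condition asks that it exceed both the fluctuation of a single score and the remainder $\rho_n$. When $|\mathcal A|$ is bounded, $\gamma=\Delta+O(n_*^{-1/2})$.

### 2.4 Thresholding Rule

Zhu et al. (2011) obtain a cutoff from independent auxiliary variables, which do not reflect the correlation of $\mathbf x$. We use $\mathbf z_i=e_i\mathbf x_i$ instead, where the $e_i$ are independent random signs. This is a familiar resampling device (Arlot, Blanchard, and Roquain 2010). Let $T$ be the largest value of (2.1) computed from the pairs $(\mathbf z_i,Y_i)$. For a fixed $\varepsilon_0>0$, select
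$$\widehat{\mathcal A}=\{k:\widehat\omega_k>(1+\varepsilon_0)T\}.$$

**Corollary 2 (Consistency in selection).** Assume (M1) or (M2), $\Delta>0$, and $\omega_k=0$ for $k\in\mathcal I$. Put $W=E\max_{\mathcal I}\|G_k\|$, and suppose that $1+w_{\mathcal A}+\sqrt n\rho_n=o(W)$. Then $n_*\sim W^2/\min_{\mathcal A}\omega_k$, and $P(\widehat{\mathcal A}=\mathcal A)\to1$ if $\liminf n/n_*>1+\varepsilon_0$. If also $Y$ is continuous and independent of $\mathbf x_{\mathcal I}$, then
$$n_*\sim\frac{w_{\mathcal I}^2}{\pi^2\min_{k\in\mathcal A}\omega_k}.\tag{2.6}$$

Theorem 2 applies in this setting, because $\gamma=W/\sqrt{n_*}$ and the conclusion there needs only that the margin dominate $R$; the proof of Corollary 2 gives this directly. Thus the data-driven cutoff succeeds essentially as soon as the ranking is correct.

## 3. MINIMAX OPTIMALITY

We now ask whether another procedure could work with a smaller gap. Fix (M1) or (M2). Let $\mathcal P(w_0,\Delta_0)$ consist of the distributions of Section 2.1 that satisfy this condition and have $w\le w_0$ and $\Delta\ge\Delta_0$. Let $\Delta^*$ be the infimum of those $\Delta_0$ for which some procedure ranks $\mathcal A$ above $\mathcal I$ with probability at least $3/4$ throughout $\mathcal P(w_0,\Delta_0)$. The procedure need not be marginal or computationally feasible.

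**Theorem 3.** Let $3\le w_0\le\sqrt{2\log p}$ and $\theta=\log(e+\sqrt n\rho_n/w_0)$.

(a) With constants depending only on $B$ and $q$,
$$\Delta^*\asymp\frac{w_0}{\sqrt n}+\rho\Big(\frac{\log p}{n\theta}\Big).\tag{3.1}$$
The statistic (2.1) with $\tau=Ba\{\log p/(n\theta)\}$ attains this order.

(b) If $w_0/(1+\sqrt n\rho_n)\to\infty$, then
$$\sqrt{1-\alpha_B}\le\liminf\frac{2\sqrt n\,\Delta^*}{w_0}\le\limsup\frac{2\sqrt n\,\Delta^*}{w_0}\le1,$$
where $\alpha_B\to0$ as $B\to\infty$.

Part (a) shows that the remainder $\rho_n$ in (2.5) is necessary up to the logarithmic factor $\theta$, and it accounts for that factor as well. The second term comes from rare large values of the predictors. Logarithms of the same origin occur for maxima of binomial means (Blanchard and Voráček 2024).

Part (b) shows that no constant below $1/2$ can replace $\kappa$ in (2.5) for all $B$, whatever procedure is used. The distributions used for (b) and for the first term of (3.1) have bounded predictors and satisfy (C1) and (C2). Those used for the second term are single-index models, but they need not satisfy (C2).

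## APPENDIX: PROOFS

Write $L=\log p$. If $V$ is centered Gaussian in $\mathbb H$ and $E\|V\|^2\le v^2$, then diagonalizing its covariance and applying Jensen's inequality gives
$$E\exp\{\|V\|^2/(4v^2)\}\le\sqrt2.\tag{A.1}$$

### A Comparison Inequality

Fix a nonempty $S\subset\{1,\ldots,p\}$, elements $\mu_k\in\mathbb H$, and a sign. For $\mathbf z\in\mathbb H^S$, let $f(\mathbf z)=\max_{k\in S}(\pm\|\mu_k+z_k\|)$.

**Lemma 1.** Let $\boldsymbol\xi_1,\boldsymbol\xi_2,\ldots$ be independent, identically distributed, centered elements of $\mathbb H^S$. Suppose that $\|\xi_{ik}\|\le b$, with $b\ge2$, and $E\|\xi_{ik}\|^2\le1$. Let $\bar{\boldsymbol\xi}$ be the mean of the first $n$, and let $\mathbf V$ be centered Gaussian with the covariance of $\boldsymbol\xi_1$.

(a) For $0<\varepsilon\le1/2$ and $t\ge1$, with probability at least $1-2e^{-t}$,
$$Ef\Big\{\frac{\mathbf V}{\sqrt{(1+\varepsilon)n}}\Big\}-R_0\le f(\bar{\boldsymbol\xi})\le Ef\Big\{\frac{\mathbf V}{\sqrt{(1-\varepsilon)n}}\Big\}+R_0,$$
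where $R_0=C\{\sqrt{t/n}+b(t+L)/(\varepsilon n)\}$.

(b) For every $\eta>0$,
$$E\max_k\|\bar\xi_k\|\le Ce^\eta\,\frac{1+E\max_k\|V_k\|}{\sqrt n}+\frac{CbL}{\eta n}.$$

*Proof.* For $\beta,h>0$, put $\phi(z)=\pm(\|z\|^2+h^2)^{1/2}$ and
$$\Phi(\mathbf z)=\beta^{-1}\log\sum_{k\in S}\exp\{\beta\phi(\mu_k+z_k)\}.$$
Then $|\Phi-f|\le h+L/\beta$. The gradient of $\phi$ has norm at most $1$, and its Hessian has norm at most $1/h$.

*Step 1. A single increment.* Fix $\mathbf z$. Let $\lambda_k$ be the probability weights proportional to $\exp\{\beta\phi(\mu_k+z_k)\}$. For a centered random $\mathbf u\in\mathbb H^S$ with $\max_kE\|u_k\|^2\le v^2$, define
$$l_k=\langle\nabla\phi(\mu_k+z_k),u_k\rangle,\qquad d_k=\beta\Big(l_k-\sum_j\lambda_jl_j\Big),\qquad Q(\mathbf u)=\frac1{2\beta}\sum_k\lambda_kEd_k^2.$$
The number $Q(\mathbf u)$ is nonnegative and is linear in the covariance of $\mathbf u$.

We prove two bounds. First, let $\eta\le1$, and suppose that either $\beta\max_k\|u_k\|\le\eta$, or $\mathbf u$ is Gaussian with $\beta v\le\eta$. Then, for an absolute constant $C_0\ge1$,
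$$|E\Phi(\mathbf z+\mathbf u)-\Phi(\mathbf z)-Q(\mathbf u)|\le C_0\eta\,Q(\mathbf u)+C_0v^2/h.\tag{A.2}$$
Second, if $\beta\max_k\|u_k\|\le\eta$ with $\eta$ arbitrary, then
$$E\Phi(\mathbf z+\mathbf u)-\Phi(\mathbf z)\le e^{2\eta}\{Q(\mathbf u)+v^2/h\}.\tag{A.3}$$

Let $\Lambda(\mathbf y)=\beta^{-1}\log\sum_k\lambda_ke^{\beta y_k}$. Then $\Phi(\mathbf z+\mathbf u)-\Phi(\mathbf z)=\Lambda(\mathbf l+\mathbf r)$, where $|r_k|\le\|u_k\|^2/(2h)$. Both $|l_k|$ and $|l_k+r_k|$ are at most $\|u_k\|$. On the box $|y_k|\le\|u_k\|$, Jensen's inequality gives
$$0\le\partial_k\Lambda(\mathbf y)\le\lambda_k\sum_j\lambda_j\exp(\beta\|u_j\|+\beta\|u_k\|).\tag{A.4}$$
Hence
$$E|\Lambda(\mathbf l+\mathbf r)-\Lambda(\mathbf l)|\le\frac1{2h}\max_{j,k}E\big\{\|u_k\|^2e^{\beta\|u_j\|+\beta\|u_k\|}\big\}.$$
This is at most $e^{2\eta}v^2/h$ in the bounded case. By (A.1) and Hölder's inequality, it is at most $Cv^2/h$ in the Gaussian case.

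Next let $\chi(d)=e^d-1-d$ and $U=\sum_k\lambda_k\chi(d_k)\ge0$. Since $El_k=0$ and $\sum_k\lambda_kd_k=0$, we have $\beta E\Lambda(\mathbf l)=E\log(1+U)$. The inequalities $\log(1+U)\le U$ and $\chi(d)\le d^2e^{|d|}/2$ now prove (A.3). Moreover, $0\le U-\log(1+U)\le U^2\le\sum_k\lambda_k\chi(d_k)^2$, so that
$$\beta|E\Lambda(\mathbf l)-Q(\mathbf u)|\le\sum_k\lambda_kE\big(|d_k|^3e^{3|d_k|}\big).$$
Each $d_k$ is either bounded by $2\eta$ or normal with standard deviation at most $2\eta$. For $\eta\le1$, the last expectation is therefore at most $C\eta Ed_k^2$. This proves (A.2).

*Step 2. Replacement.* Take $\eta=\varepsilon/(3C_0)$, $\beta=\eta n/b$, and $h=n^{-1/2}$. Then
$$\frac{1+C_0\eta}{1-C_0\eta}\le1+\varepsilon\le\frac1{1-\varepsilon}.$$
Let $\mathbf u_i=\boldsymbol\xi_i/n$ and $\mathbf u_i'=\sigma\mathbf V_i/n$, where the $\mathbf V_i$ are independent copies of $\mathbf V$ and $\sigma^2\le2$. Both increments satisfy (A.2), and $Q(\mathbf u_i')=\sigma^2Q(\mathbf u_i)$. For $\sigma^2=1/(1-\varepsilon)$ and every $\mathbf z$, it follows that
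$$E\Phi(\mathbf z+\mathbf u_i)\le E\Phi(\mathbf z+\mathbf u_i')+Cn^{-3/2}.$$
For $\sigma^2=1/(1+\varepsilon)$, the same holds with $\mathbf u_i$ and $\mathbf u_i'$ interchanged. Replace the summands one at a time, conditioning on the others. This places $E\Phi(\bar{\boldsymbol\xi})$ between the two Gaussian expectations of $\Phi$, up to $Cn^{-1/2}$.

*Step 3. Concentration.* Let $H_i=\Phi(\bar{\boldsymbol\xi})-\Phi(\bar{\boldsymbol\xi}-\mathbf u_i)$. Then $|H_i|\le b/n$. By (A.4), also $|H_i|\le e^2\sum_k\lambda_k\|u_{ik}\|$, where the weights depend only on the other summands. The conditional second moment of $H_i$ given those summands is thus at most $e^4/n^2$.

With $\mathcal F_i$ generated by the first $i$ summands, the Doob martingale differences of $\Phi(\bar{\boldsymbol\xi})$ are $E(H_i\mid\mathcal F_i)-E(H_i\mid\mathcal F_{i-1})$. They are bounded by $2b/n$, and their conditional variances sum to at most $e^4/n$. Bernstein's inequality for martingales (Freedman 1975) gives
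$$|\Phi(\bar{\boldsymbol\xi})-E\Phi(\bar{\boldsymbol\xi})|\le C(\sqrt{t/n}+bt/n)$$
with probability at least $1-2e^{-t}$. Together with Step 2 and the bound on $|\Phi-f|$, this proves (a).

*Step 4. Proof of (b).* Take $\mu_k=0$, the plus sign, $\beta=\eta n/b$, and $h=e^\eta/\sqrt n$. For large $m$, let $I_1,\ldots,I_m$ be independent Bernoulli$(n/m)$ variables. Put $\mathbf u_i=I_i\boldsymbol\xi_i/n$ and $\mathbf u_i'=2e^\eta\mathbf V_i/\sqrt{nm}$, so that $Q(\mathbf u_i')=4e^{2\eta}Q(\mathbf u_i)$.

Apply (A.3) to $\mathbf u_i$. For $m$ large enough, (A.2) applies to $\mathbf u_i'$ with $1/(2C_0)$ in place of $\eta$. Making $m$ replacements gives
$$E\Phi\Big(\sum_{i\le m}\mathbf u_i\Big)\le E\Phi(2e^\eta\mathbf V/\sqrt n)+Ce^{2\eta}/(nh).$$
The binomial variable $\sum I_i$ has integer mean $n$, hence median $n$. By Jensen's inequality, $Ef(\sum_{i\le N}\boldsymbol\xi_i/n)$ is nondecreasing in $N$. Therefore $Ef(\sum_{i\le m}\mathbf u_i)\ge Ef(\bar{\boldsymbol\xi})/2$, and (b) follows. ∎

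### Proof of Theorem 1

*Step 1. Reduction to a sample mean.* Let $1\le\tau<\infty$, and define
$$D_n=\sup_y|F_n(y)-F(y)|,\qquad \widehat\sigma^2=\max_k\frac1n\sum_i(X_{ik}^\tau)^2,\qquad \xi_{ik}=X_{ik}^\tau\psi_{Y_i}-E(X_k^\tau\psi_Y).$$
We claim that, for all $k$,
$$\big|\widehat\omega_k^{1/2}-\|\Omega_k+\bar\xi_k\|\big|\le5\widehat\sigma D_n+E|X_k-X_k^\tau|.\tag{A.5}$$

For either centering, $g=\widehat\Omega_k$ has the form $g(y)=g_0+n^{-1}\sum_ix_i\mathbf 1(Y_i<y)$. Here $n^{-1}\sum x_i^2\le\widehat\sigma^2$ and $g(-\infty)^2=g(\infty)^2$. When $g$ jumps from $g(y)$ to $g(y)+J$, its square falls by at most $2|g(y)J|$. The downward jumps of $g^2$ therefore total at most
$$\frac2n\sum_i|g(Y_i)x_i|\le2\widehat\sigma\,\widehat\omega_k^{1/2},$$
even if there are ties. The upward jumps have the same total. Integrating each jump against the difference between the empirical and true laws of $Y$ gives $|\widehat\omega_k-\|g\|^2|\le4\widehat\sigma D_n\widehat\omega_k^{1/2}$. Hence $|\widehat\omega_k^{1/2}-\|g\||\le4\widehat\sigma D_n$.

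Replacing $c_n$ by $c$ changes $g$ by at most $\widehat\sigma D_n$ in norm. Finally, $\|E(X_k^\tau\psi_Y)-\Omega_k\|\le E|X_k-X_k^\tau|$. This proves (A.5).

*Step 2. The effect of clipping.* For $0<s\le1$ and $\tau=Ba(s)$,
$$E|X_k-X_k^\tau|\le C\rho(s),\qquad sE(X_k-X_k^\tau)^2\le C\rho(s)^2,\qquad s\tau^2\le C.\tag{A.6}$$
Under (M2), the first two bounds follow from $E|X_k-X_k^\tau|^j\le B\tau^{j-q}$ for $j=1,2$. Under (M1), they follow from
$$P(|X_k-X_k^\tau|>y)\le se^{-y/B},\qquad y\ge0.\tag{A.7}$$
The third bound holds because $sa(s)^2\le4/e$. Since $E\exp\{(X_k^\tau)^2/\tau^2\}\le\exp(2/\tau^2)$, Markov's inequality also gives
$$P(\widehat\sigma^2>2+2\tau^2\ell/n)\le e^{-\ell}\qquad\text{for }\ell\ge L.\tag{A.8}$$

Now take $\ell=\max(t,L)$, $s=\ell/n$, and $\tau=Ba(s)$. Then $\rho(s)\le\rho_n+2\sqrt{t/n}$. Under (M2), this is the clipping level of the statistic. Under (M1), (A.7) gives $E\exp\{|X_k-X_k^\tau|/(2B)\}\le1+s$. Thus, outside an event of probability $e^{-\ell}$,
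$$\max_kn^{-1}\sum_i|X_{ik}-X_{ik}^\tau|\le6Bs.$$
The clipped and unclipped values of $\widehat\omega_k^{1/2}$ then differ by at most $6Bs$.

We also have $P(D_n>\sqrt{t/n})\le2e^{-2t}$ (Massart 1990). Under either condition, therefore, with probability at least $1-4e^{-t}$,
$$\max_k\big|\widehat\omega_k^{1/2}-\|\Omega_k+\bar\xi_k\|\big|\le C(\sqrt{t/n}+\rho_n).\tag{A.9}$$

*Step 3. Comparison.* Lemma 1 applies with $b=2\tau$, and $b(t+L)/n\le4B\rho(s)$. Couple $\mathbf V$ and $\mathbf G$ as the Gaussian pair with the joint covariance of $(X_k^\tau\psi_Y)_k$ and $(X_k\psi_Y)_k$. By (A.1) and (A.6),
$$n^{-1/2}E\max_k\|G_k-V_k\|\le C\sqrt{L/n}\,\max_k\{E(X_k-X_k^\tau)^2\}^{1/2}\le C\rho(s).$$
Take $\mu_k=\Omega_k$. For each $S$ and each sign, on the event (A.9) and outside a further event of probability $2e^{-t}$,
$$Ef\Big\{\frac{\mathbf G}{\sqrt{(1+\varepsilon)n}}\Big\}-\frac R2\le\max_{k\in S}(\pm\widehat\omega_k^{1/2})\le Ef\Big\{\frac{\mathbf G}{\sqrt{(1-\varepsilon)n}}\Big\}+\frac R2.\tag{A.10}$$
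Adding the cases $(\mathcal I,+)$ and $(\mathcal A,-)$ gives (2.3). A third application of Lemma 1(a), with all indices, $\mu_k=0$, and the plus sign, gives (2.4). ∎

### Proof of Corollary 1

**Lemma 2.** Suppose that $\kappa_0\le1$ and that, for all $u_k\in\mathbb H$,
$$E\Big\langle\sum_{k\in S}X_ku_k,\psi_Y\Big\rangle^2\le\kappa_0^2\,E\Big\|\sum_{k\in S}X_ku_k\Big\|^2.$$
Then $E\max_{k\in S}\|G_k\|\le\kappa_0w_S+C(1+w_S)^{1/2}$.

*Proof.* We use Talagrand's comparison inequality (Vershynin 2018, sec. 8.6). It states that a centered process whose increments have sub-Gaussian norm at most $K\{E(g_k-g_l)^2\}^{1/2}$ has expected maximum over $S$ at most $CKw_S$.

Suppose that $\mathbf V$ is centered Gaussian, with $E\|V_k\|^2\le v^2$ and $E\|V_k-V_l\|^2\le v^2E(X_k-X_l)^2$. By (A.1), the inequality applies to $\|V_k\|-E\|V_k\|$ and yields
$$E\max_{k\in S}\|V_k\|\le Cv(1+w_S).\tag{A.11}$$

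Since $\|\psi_y-\psi_{y'}\|^2=|P(Y>y)-P(Y>y')|$, the family $\{\psi_y\}$ has an $H^{-1/2}$-net with at most $H$ points, for every integer $H\ge1$. Let $\Pi$ be the orthogonal projection onto the span of this net. By (A.11), $E\max_S\|G_k-\Pi G_k\|\le CH^{-1/2}(1+w_S)$.

The covariance of $(\Pi G_k)_{k\in S}$ is dominated by that of $(\kappa_0\Gamma_k)_{k\in S}$, where the $\Gamma_k$ are the rows of a matrix with $\operatorname{rank}\Pi$ independent $N(\mathbf 0,\boldsymbol\Sigma)$ columns. Jensen's inequality gives $E\max_S\|\Pi G_k\|\le\kappa_0E\max_S\|\Gamma_k\|$. For unit vectors $u,u'$,
$$E(\langle\Gamma_k,u\rangle-\langle\Gamma_l,u'\rangle)^2=2-2\Sigma_{kl}\langle u,u'\rangle\le E(g_k-g_l)^2+\|u-u'\|^2.$$
As in Gordon's proof of Chevet's inequality, the Sudakov–Fernique inequality now gives $E\max_S\|\Gamma_k\|\le w_S+\sqrt H$. Take $H=\lceil1+w_S\rceil$. ∎

By the Cauchy–Schwarz inequality, Lemma 2 always applies with $\kappa_0=\kappa$. Hence
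$$M(\nu)\ge\Delta-\nu^{-1/2}\{\kappa w+C(1+w)^{1/2}\}.$$
Use $C(1+w)^{1/2}\le\varepsilon w/4+C_\varepsilon$, and apply (2.3) with $\varepsilon/4$ in place of $\varepsilon$. ∎

### Proof of Theorem 2

Write $M(\sigma^{-2})=m_1(\sigma)-m_2(\sigma)$ according to the two terms of (2.2), and put $\sigma_*=n_*^{-1/2}$. The function $m_2$ is convex, and $m_2(\sigma_*)-m_2(0)=\gamma$.

For $\sigma'\le\sigma$, we have $m_1(\sigma)\le m_1(\sigma')+\sigma$. To see this, represent $\sigma\mathbf G$ in law as $\sigma'\mathbf G+(\sigma^2-\sigma'^2)^{1/2}\mathbf G'$, with $\mathbf G'$ an independent copy. Evaluate at the index minimizing $\|\Omega_k+\sigma'G_k\|$, and use $E\|G_k'\|\le1$.

Since $m_1(\sigma_*)=m_2(\sigma_*)$, these two facts give
$$M(\sigma^{-2})\ge\gamma(1-\sigma/\sigma_*)-\sigma_*\quad(\sigma\le\sigma_*),\qquad M(\sigma^{-2})\le-\gamma(\sigma/\sigma_*-1)+\sigma\quad(\sigma\ge\sigma_*).$$
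Fix a sufficiently small $\varepsilon$. If $\liminf n/n_*>1$, the first bound shows that $M\{(1-\varepsilon)n\}/(n^{-1/2}+\rho_n)\to\infty$. If $\limsup n/n_*<1$, the second shows that $M\{(1+\varepsilon)n\}/(n^{-1/2}+\rho_n)\to-\infty$. Also $p\to\infty$, because $\gamma/\sigma_*\le C\sqrt L$. Apply (2.3) with $t\to\infty$ sufficiently slowly. ∎

### Proof of Corollary 2

By Lemma 2, $\sqrt\nu M(\nu)=\sqrt\nu\Delta-W+O(1+w_{\mathcal A})$ uniformly in $\nu$. This gives $n_*\sim W^2/\Delta^2$.

The auxiliary variables have zero utilities and the same correlations and absolute moments as $\mathbf x$. On $\mathcal I$, their Gaussian process has the same law as $\mathbf G$, since $\Omega_k=0$ there. Its expected maximal norm over all indices is thus $W+O(1+w_{\mathcal A})$. Apply (A.10) with $\varepsilon\to0$ and $t\to\infty$ slowly. Both $nT$ and $n\max_{\mathcal I}\widehat\omega_k$ equal $\{1+o_P(1)\}W^2$, while
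$$\sqrt n\min_{\mathcal A}\widehat\omega_k^{1/2}=\sqrt n\Delta+o_P(W).$$
These expansions give the selection claim, and also both conclusions of Theorem 2 in this setting.

For (2.6), we may take $Y$ uniform on $[0,1]$. For $u\in\mathbb H$, the function $g(y)=\langle\psi_y,u\rangle$ satisfies $g'=-u$. It has mean zero if $c=F$, and $g(0)=-g(1)$ if $c\equiv1/2$. In both cases Wirtinger's inequality gives $\int g^2\le\pi^{-2}\|u\|^2$, with equality for $u(y)=\sqrt2\sin\pi y$. By independence, Lemma 2 applies on $\mathcal I$ with $\kappa_0=1/\pi$. For the extremal $u$, we also have $W\ge E\max_{\mathcal I}\langle G_k,u\rangle=w_{\mathcal I}/\pi$. Hence $W\sim w_{\mathcal I}/\pi$. ∎

### Proof of Theorem 3

*Step 1. Upper bounds.* The upper bound in (b) follows from Corollary 1 with $\kappa=1/2$ and $t=4$.

For (a), take $s=L/(n\theta)$ and $\tau=Ba(s)$. Clipping is a contraction, so (A.11) applies with $v=1$ to the Gaussian element $\mathbf V$ associated with the $\xi_{ik}$. Lemma 1(b), with $\eta=\theta/2$, gives
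$$E\Big(\max_{\mathcal A}\|\bar\xi_k\|+\max_{\mathcal I}\|\bar\xi_k\|\Big)\le C\{e^{\theta/2}w_0/\sqrt n+\rho(s)\}.$$
By (A.6) and (A.8), $\widehat\sigma^2\le C\theta$ except with probability $1/p\le1/90$. Also $D_n\le2/\sqrt n$ except with probability $2e^{-8}$. Markov's inequality and (A.5) then show that, with probability at least $3/4$,
$$|\widehat\Delta-\Delta|\le C\{e^{\theta/2}w_0/\sqrt n+\rho(s)\}.$$
Put $y=\sqrt n\rho_n/w_0$. Then $e^{\theta/2}=(e+y)^{1/2}\le C(1+y/\theta)$ and $\rho_n/\theta\le\rho(s)$. This proves the upper bound in (3.1).

For the lower bounds, we construct laws $P_1,\ldots,P_m$, with $\mathcal A=\{j\}$ under $P_j$, and a reference law $P_0$. A correct ranking identifies $j$. By Fano's inequality, if $m\ge90$ and $n\,\mathrm{KL}(P_j\|P_0)\le(\log m)/4$ for all $j$, the average probability of doing so is at most $1/4+\log2/\log m<3/4$.

*Step 2. The width term.* Let $m=\lfloor e^{w_0^2/2}\rfloor$, so that $90\le m\le p$. Let $Y$ take the values $0,1,2$ with probabilities $\alpha,1-2\alpha,\alpha$. For $k\le m$, set
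$$X_k=(1-Y)e_k/\sqrt{2\alpha},$$
where the $e_k$ are signs independent of each other and of $Y$. Under $P_j$, the sign $e_j$ has mean $\mu>0$ and the others have mean zero. Under $P_0$, all have mean zero. Any remaining predictors equal one further independent symmetric sign.

The predictors are standardized. Given $X_j$, the others are centered and independent of $Y$. Under $P_j$, therefore,
$$\mathcal A=\{j\},\qquad w\le\sqrt{2\log m}\le w_0,\qquad \Delta^2=\alpha(1-\alpha)\mu^2/2.$$
Also $\mathrm{KL}(P_j\|P_0)\le2\alpha\mu^2$. Taking $\alpha=1/2$ and $\mu^2=(\log m)/(4n)$ gives $\Delta^*\ge w_0/(C\sqrt n)$.

For (b), choose $\alpha=\alpha_B\le1/2$ so that every variable bounded by $(2\alpha)^{-1/2}$ satisfies the moment condition. This can be done with $\alpha_B\to0$ as $B\to\infty$. Fix $0<\varepsilon<1$ and set $n\alpha\mu^2=(1-\varepsilon)\log m$. The assumptions give $L/\sqrt n=o(\sqrt L)$, so $\mu\to0$.

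Under $P_j$, the sample log-likelihood ratio $Z_j$ against $P_0$ has mean $\{1-\varepsilon+o(1)\}\log m$ and variance $O(\log m)$. For any estimator $\widehat j$, a change of measure and Chebyshev's inequality give
$$\frac1m\sum_jP_j(\widehat j=j)\le P_1\{Z_1>(1-\varepsilon/2)\log m\}+m^{-\varepsilon/2}\to0.$$
Here $\Delta^2\sim(1-\alpha_B)(1-\varepsilon)w_0^2/(4n)$. Letting $\varepsilon\to0$ completes (b).

*Step 3. The tail term.* Put $s=L/(20n\theta)$, $a=a(s)$, and $\zeta=e^{-2\theta}/16$. Then
$$sa^2\le\min\{1,\ n\rho_n^2/L\}.\tag{A.12}$$
Under (M2), this holds because $ua(u)^2$ is nondecreasing and at most one. Under (M1), $ua(u)^2$ increases on $(0,1/e]$, is below one at $u=1/20$, and is at least one on $[1/e,1]$.

Take independent variables as follows: $Y$ and $e_0$ are symmetric signs, $I$ is Bernoulli$(s)$, and $e_1,\ldots,e_p$ are signs with $P(e_k=-1)=\zeta$. Let $b_0^2=(1-sa^2)/(1-s)\le1$. Under $P_0$, set
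$$X_k=(1-I)b_0e_0+Iae_0e_k,\qquad k\le p.$$
Under $P_j$, change only the $j$th predictor, to $X_j=(1-I)b_0e_0+IaY$.

All predictors are standardized. Under (M2), $E|X_k|^q\le2$. Under (M1), $Ee^{|X_k|}\le2e$, which implies the condition for $B\ge3$. Under $P_j$, the value of $X_j$ determines $I$. It determines $Y$ if $I=1$, while $Y$ is independent of $\mathbf x$ if $I=0$. The other predictors are jointly independent of $Y$. Thus $\mathcal A=\{j\}$ and $\Delta=sa/\sqrt8$.

For inactive $k$ and $l$, we have $E(X_k-X_l)^2\le8\zeta sa^2$. By (A.12),
$$w^2\le16\zeta sa^2L\le e^{-2\theta}n\rho_n^2\le w_0^2.$$
Revealing $I$ and $e_0$ can only increase the divergence, so
$$n\,\mathrm{KL}(P_j\|P_0)\le ns\log(1/\zeta)=\frac{L(2\theta+\log16)}{20\theta}\le L/4.$$
Fano's inequality with $m=p$ gives $\Delta^*\ge\rho(s)/\sqrt8\ge\rho\{L/(n\theta)\}/(20\sqrt8)$. Together with Step 2, this proves (3.1). ∎
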